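\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\psel}{p_{\mathrm{sel}}}
\newcommand{\dsel}{d_{\mathrm{sel}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\title{Resampling the Output: A Short Proof of the Hit-rate Formula\\ for Correlation-based Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brain-to-image reconstruction often predicts each image feature from the voxels that correlate most strongly with it.
When training samples are scarce, this filter finds only a fraction of the relevant voxels, called its hit rate.
Otsuka, Nagano, and Kamitani gave an asymptotic equation for the hit rate in a sparse student--teacher model.
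In this paper, we give a short, self-contained proof of their theorem.
We first use an independent copy of the output to write all the sample correlations exactly in terms of independent Gaussian variables and one common shift.
We then count the scores above a single fixed threshold and observe that this set and the selected set are nested.
The only limit theorem involved is the law of large numbers.
The proof treats the Pearson correlations and the data-dependent cutoff directly, and it gives the formula both almost surely and in expectation.
\end{abstract}

\section{Introduction}

Reconstructing a seen image from brain activity requires predicting many image features from few training samples.
One way to cope with this imbalance is to choose a separate set of voxels for each feature, keeping those with the largest absolute sample correlations \citep{shen2019}.
A basic measure of such a filter is its hit rate, the proportion of relevant inputs that it keeps.

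\citet[Theorem~1]{otsuka2025} determined this proportion in a Gaussian student--teacher model in which the sample size, the dimension, and the number of relevant inputs grow at the same rate.
Their formula is what one would obtain if the scores were independent normal variables, shifted by a constant on the relevant inputs.
The actual scores are neither normal nor independent, and the cutoff of the filter is one of their order statistics.
A complete proof has to account for all three facts.

In this paper, we do so with two elementary observations:
(1) resampling the output gives an exact identity for the scores, which supplies normality and independence in a single covariance calculation; and
(2) the selected set and any set defined by a fixed threshold are nested, so comparing their sizes replaces any analysis of the random cutoff.
Together they prove the theorem in about a page, without a central limit theorem or any calculation of the moments of the scores.

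\section{Preliminaries}

The training data are $n$ independent pairs of an input in $\mathbb R^d$ (brain activity) and an output in $\mathbb R^d$ (image features).
We write $\mathbf x_j\in\mathbb R^n$ for the $n$ values of input $j$ and $\mathbf y_k\in\mathbb R^n$ for those of output $k$.
The teacher and the filter are those of \citet{otsuka2025}.

\begin{assumption}[Sparse Gaussian teacher]
\label{as:teacher}
For $k=1,\ldots,d$,
\[
\mathbf y_k=\frac1{\sqrt s}\sum_{j\in S_k}\mathbf x_j+\bm\epsilon_k,
\]
where $S_k$ is a uniformly random $s$-element subset of $\{1,\ldots,d\}$.
The vectors $\mathbf x_j\sim\mathcal N(\bm 0,I_n)$ and $\bm\epsilon_k\sim\mathcal N(\bm 0,\sigma^2I_n)$ are independent of one another and of the supports.
\end{assumption}

The filter handles each output separately and is unaffected by rescaling it.
We therefore fix $k$, condition on $S=S_k$, and put $\mathbf y=\mathbf y_k/\sqrt{1+\sigma^2}$.
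Then $\mathbf y\sim\mathcal N(\bm0,I_n)$, and the population correlation between input $j$ and the output is
\begin{equation}
\rho_j=\frac{\ind{j\in S}}{\sqrt{s(1+\sigma^2)}}.
\label{eq:rho}
\end{equation}
Let $\hat\mu_j,\hat\mu_y$ be the sample means of $\mathbf x_j,\mathbf y$, and let $\hat\sigma_j,\hat\sigma_y$ be their sample standard deviations, with divisor $n$.

\begin{definition}[Correlation-based filter and hit rate]
\label{def:filter}
The filter computes the Pearson correlations
\[
r_j=\frac{\langle\mathbf x_j-\hat\mu_j\bm1,\ \mathbf y-\hat\mu_y\bm1\rangle}{n\,\hat\sigma_j\hat\sigma_y}
\]
and returns the set $\hat S$ of the $\dsel$ indices with the largest $|r_j|$, breaking ties arbitrarily.
Its hit rate is $\pi=|\hat S\cap S|/s$.
\end{definition}

All limits are taken along a sequence of problems indexed by $n$, with the noise level $\sigma\ge0$ fixed.
We write $f\approx g$ when $f-g\to0$.

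\section{Related work}

Ranking inputs by their marginal association with the output is known as sure independence screening in statistics \citep{fan2008} and as maximum correlation detection in compressed sensing \citep{fletcher2009}.
Those studies give conditions under which every relevant input is found.
In the proportional regime studied here, a positive fraction is missed.

The proof of \citet{otsuka2025} replaces each correlation by an inner product, computes its mean and variance for relevant and irrelevant inputs, applies the Berry--Esseen theorem, and removes a correction of order $1/s$ from the variance.
It then eliminates a common threshold from the two tail probabilities, and we keep this last algebraic step.
Their argument treats the threshold as deterministic, so the passage to the filter that keeps exactly $\dsel$ inputs is left implicit.

For inner-product scores, the limiting Gaussian model was known earlier, along with ways to control the dependence.
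\citet[Theorem~3]{reeves2012} obtained the limiting support recovery error through a decoupling result that also covers non-Gaussian inputs.
\citet[Theorem~5]{wangjanson2020} obtained the power of multiple testing procedures by proving that pairs of scores are asymptotically independent.
\citet{wang2020} studied screening within a theory of two-stage selection based on approximate message passing (AMP).
Our argument needs neither a limit theorem for pairs of scores nor AMP theory, because the variables that we count are exactly independent.

The construction behind this independence is classical.
It is Matheron's update rule for Gaussian vectors \citep[see][Theorem~1]{wilson2021}, with an independent copy of the output as the conditioning value.
Gaussian conditioning also underlies the analysis of AMP \citep{bolthausen2014,bayati2011}.
The closest statement to our Lemma~\ref{lem:exact} is the first iterate of the AMP decomposition of \citet[Theorem~1]{li2024}, which writes the inner-product scores as a scaled Gaussian vector plus a random multiple of the signal.
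Our contribution is the short route from this idea to the hit-rate theorem for Pearson correlations.
The proofs do not invoke any of the results in this section.

\section{Exact Gaussian form of the correlation scores}

We first separate the inputs from the output.
Subtracting $\rho_j\mathbf y$ from $\mathbf x_j$ makes it independent of $\mathbf y$, but leaves the relevant inputs correlated with one another.
Adding back $\rho_j\mathbf y'$, where $\mathbf y'$ is an independent copy of $\mathbf y$, cancels this correlation.
Projecting onto the direction of the centered output then gives the following identity.

\begin{lemma}[Exact form of the scores]
\label{lem:exact}
Under Assumption~\ref{as:teacher}, let $n\ge2$.
On an enlarged probability space there are standard normal variables $Z_0,Z_1,\ldots,Z_d$, of which $Z_1,\ldots,Z_d$ are independent, such that almost surely
\begin{equation}
\sqrt n\,\hat\sigma_j\,r_j=Z_j+A\,\ind{j\in S}\quad(j=1,\ldots,d),
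\qquad
A=\frac{\sqrt n\,\hat\sigma_y-Z_0}{\sqrt{s(1+\sigma^2)}}.
\label{eq:exact}
\end{equation}
\end{lemma}

Appendix~\ref{app:lemma} contains the proof.
All the dependence among the scores now lies in the shift $A$ and the scales $\hat\sigma_j$.
These converge to constants, so we never need their joint distribution with $Z_1,\ldots,Z_d$.

\section{Quantifying the hit rate with a single threshold}

Lemma~\ref{lem:exact} reduces the problem to counting independent normal variables.
For $Z\sim\mathcal N(0,1)$ with distribution function $\Phi$, define
\[
Q_\mu(t)=\Pr(|Z+\mu|>t)=\Phi(-t+\mu)+\Phi(-t-\mu),\qquad t\ge0.
\]
Each $Q_\mu$ is continuous and decreases strictly from $1$ to $0$.
We can now state the theorem of \citet{otsuka2025}, with its mode of convergence made explicit.

\begin{theorem}[Hit-rate formula]
\label{thm:main}
Under Assumption~\ref{as:teacher}, let $n/d\to\gamma\in(0,\infty)$, $s/d\to a\in(0,1)$, and $\dsel/d\to\psel\in(0,1)$.
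Then the hit rate of the filter in Definition~\ref{def:filter} almost surely satisfies
\begin{equation}
\pi\approx\Phi\left(\Phi^{-1}\left(\frac{\pi_-}{2}\right)+\alpha\right)+\Phi\left(\Phi^{-1}\left(\frac{\pi_-}{2}\right)-\alpha\right),
\label{eq:main}
\end{equation}
where
\[
\pi_-=\frac{\psel-a\pi}{1-a},\qquad\alpha=\sqrt{\frac{\gamma}{a(1+\sigma^2)}}.
\]
More precisely, $\pi\to Q_\alpha(t)$, where $t$ is the unique positive solution of
\begin{equation}
a\,Q_\alpha(t)+(1-a)\,Q_0(t)=\psel.
\label{eq:t}
\end{equation}
The same conclusions hold with $\mathbb E[\pi]$ in place of $\pi$ throughout.
\end{theorem}

Appendix~\ref{app:theorem} contains the proof.
The statement covers both uses of the term hit rate in \citet{otsuka2025}: the realized fraction $\pi$, and the probability $\mathbb E[\pi]$ that a randomly chosen relevant input is selected.
In the boundary case $a=1$, where $\pi_-$ is undefined, the bounds $\dsel-(d-s)\le|\hat S\cap S|\le\dsel$ give $\pi\to\psel$.

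\section{Discussion}

We derived the hit-rate formula from one Gaussian identity and one count.
The identity also explains the constant in the formula: $\alpha$ is the limit of $\sqrt n\,\rho_j$ for a relevant input.
Data scale, sparsity, and noise affect the limiting distribution of a relevant score only through this number.

The argument depends on the teacher only through the joint law of the standardized inputs and one standardized output.
It therefore also covers the input-noise model simulated by \citet{otsuka2025}, in which the output is a noiseless function of the clean inputs and each input is observed with independent $\mathcal N(0,\sigma^2)$ noise.
After division by $\sqrt{1+\sigma^2}$, the observed inputs are independent standard normal variables, jointly Gaussian with the output and with the correlations \eqref{eq:rho}.
Theorem~\ref{thm:main} thus holds unchanged for that model.

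The brevity of the proof relies on the Gaussian assumption, which is part of the original theorem.
For other input distributions, zero covariance no longer implies independence, and an argument such as that of \citet{reeves2012} is needed.
Like the original statement, Theorem~\ref{thm:main} asserts no rate of convergence.
It concerns the selection step only, and we do not address the prediction error of a regression fitted after selection.

\subsubsection*{Broader Impact Statement}
This work concerns an idealized mathematical model.
It uses no human data and introduces no new decoding method.

\appendix
\section{Supplementary Materials}

\subsection{Proof of Lemma~\ref{lem:exact}}
\label{app:lemma}

\begin{proof}
Draw $\mathbf y'\sim\mathcal N(\bm0,I_n)$ independently of the data, and define $\mathbf g_j$ by
\begin{equation}
\mathbf x_j=\mathbf g_j+\rho_j(\mathbf y-\mathbf y').
\label{eq:resample}
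\end{equation}
All these vectors are centered and jointly Gaussian.
Different samples are independent, and within one sample
\[
\Cov(g_j,y)=\rho_j-\rho_j=0,
\qquad
\Cov(g_j,g_l)=\ind{j=l}-2\rho_j\rho_l+2\rho_j\rho_l=\ind{j=l}.
\]
Hence $\mathbf g_1,\ldots,\mathbf g_d,\mathbf y$ are independent $\mathcal N(\bm0,I_n)$ vectors.

Let $\mathbf u=(\mathbf y-\hat\mu_y\bm1)/(\sqrt n\,\hat\sigma_y)$, a unit vector determined by $\mathbf y$, and put $Z_j=\langle\mathbf g_j,\mathbf u\rangle$ and $Z_0=\langle\mathbf y',\mathbf u\rangle$.
Conditioning on $\mathbf y$ shows that $(Z_1,\ldots,Z_d)\sim\mathcal N(\bm0,I_d)$ and $Z_0\sim\mathcal N(0,1)$.
Since $\mathbf u\perp\bm1$, we have $\langle\mathbf x_j,\mathbf u\rangle=\sqrt n\,\hat\sigma_jr_j$ and $\langle\mathbf y,\mathbf u\rangle=\sqrt n\,\hat\sigma_y$.
Taking the inner product of \eqref{eq:resample} with $\mathbf u$ gives \eqref{eq:exact}.
\end{proof}

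\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

We use the law of large numbers in its exponential form \citep{chernoff1952}.
If a random variable has a finite moment generating function near zero, then the average of $N$ independent copies differs from its mean by more than $\delta>0$ with probability at most $2e^{-cN}$, where $c>0$ depends only on $\delta$ and the distribution.
By the union bound and the Borel--Cantelli lemma, any $O(n)$ such averages with $N$ of order $n$ converge uniformly and almost surely, however they depend on one another.
All limits of random quantities below are almost sure.

\begin{proof}
Each of $\mathbf x_1,\ldots,\mathbf x_d,\mathbf y$ is $\mathcal N(\bm0,I_n)$, so the law of large numbers for their first two sample moments gives $\max_j|\hat\sigma_j-1|\to0$ and $\hat\sigma_y\to1$.
Also $Z_0/\sqrt n\to0$, since it is distributed as an average of $n$ standard normal variables.
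As $n/s\to\gamma/a$, the shift in \eqref{eq:exact} satisfies $A\to\alpha$.

We first count the scores above a fixed threshold.
The left side of \eqref{eq:t} is continuous and decreases strictly from $1$ to $0$, so there is a unique solution $t>0$.
Set
\[
T=\{j:\sqrt n\,|r_j|>t\}=\bigl\{j:|Z_j+A\,\ind{j\in S}|>t\hat\sigma_j\bigr\}.
\]
For any $\delta\in(0,t)$, eventually $|A-\alpha|+t\max_j|\hat\sigma_j-1|<\delta$, and then
\[
\{j\in S:|Z_j+\alpha|>t+\delta\}\ \subseteq\ T\cap S\ \subseteq\ \{j\in S:|Z_j+\alpha|>t-\delta\}.
\]
The sizes of the outer sets, divided by $s$, are averages of i.i.d.\ indicators and tend to $Q_\alpha(t+\delta)$ and $Q_\alpha(t-\delta)$.
Let $\delta\downarrow0$ along a sequence, and repeat the argument on the complement of $S$ with $0$ in place of $A$ and $\alpha$.
This gives
\[
\frac{|T\cap S|}{s}\to Q_\alpha(t),\qquad\frac{|T\setminus S|}{d-s}\to Q_0(t),
\]
and hence $|T|/d\to\psel$ by \eqref{eq:t}.

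We next pass to the filter.
Both $T$ and $\hat S$ are initial segments of the ranking by decreasing $|r_j|$, so one contains the other.
Therefore
\[
\left|\pi-\frac{|T\cap S|}{s}\right|\le\frac{\bigl|\dsel-|T|\bigr|}{s}\to0,
\]
and $\pi\to Q_\alpha(t)$.
By bounded convergence, $\mathbb E[\pi]$ has the same limit.

For either version of the hit rate, \eqref{eq:t} now gives $\pi_-\to Q_0(t)=2\Phi(-t)$, so $\Phi^{-1}(\pi_-/2)\to-t$.
Both sides of \eqref{eq:main} thus tend to $\Phi(-t+\alpha)+\Phi(-t-\alpha)=Q_\alpha(t)$.
\end{proof}

\end{document}
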